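\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\rn}{{\mathbb R^n}}
\newcommand{\tn}{{\mathbb T^n}}
\newcommand{\nn}{{\mathcal N^n}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Sat}{\operatorname{Sat}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Vi}{V_{\mathrm{init}}}
\newcommand{\Vf}{V_{\mathrm{final}}}

\title{A short analysis of Schr\"odinger convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schr\"odinger convex optimization asks for the lowest eigenvalue of
$-\Delta+V$ on $\rn$, where $V$ is convex and bowl-shaped. Lee's main
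theorem on this problem states that an adiabatic quantum algorithm solves it
in polynomial time. We give a short proof, which needs neither the
Fundamental Gap Theorem nor any assumption on the derivatives of $V$. The
discretization error is controlled by a one-line, dimension-free inequality
for trigonometric polynomials. The algorithm itself needs one correction:
its initial potential, as printed, is not convex, and we show that this can
make the output wrong. We replace that potential by a convex ramp.
\end{abstract}

\tableofcontents

\section*{Part I: Introduction and results}
\addcontentsline{toc}{section}{Part I: Introduction and results}

\section{Introduction}

Convexity makes a classical function easy to minimize. Lee~\cite{Lee25}
proposed that it does the same for the energy of a quantum particle, that is,
for the lowest eigenvalue of
\[
  h=-\Delta+V \qquad\text{on } L^2(\rn).
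\]
Lee's algorithm places the particle on a periodic grid and slowly deforms a
simple potential into $V$. Two facts must be proved: the grid Hamiltonian
keeps an inverse-polynomial spectral gap, and its final ground energy is close
to that of $h$. The analysis in~\cite{Lee25} compares operators on $\rn$, on a
ball, on a torus and on the grid, and rests on about twenty pages of
appendices.

In this work, we keep these four domains and replace the analysis by four
short lemmas. There are three sources of savings.

First, we use the regularity of the state in place of the regularity of the
potential. A grid state is a trigonometric polynomial $g$. If $\delta$ is the
mesh size and $g^\sharp$ is the step function with the same grid values, then
in every dimension
\begin{equation}\label{eq:round}
  \|g-g^\sharp\|\le \frac{\delta}{\sqrt{12}}\,\|\nabla g\|.
\end{equation}
Kinetic energy alone therefore controls the discretization error. This removes
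the estimates on Fourier coefficients of the potential, the calculus of
derivatives of order $2n$, and the hypothesis that they require.

Second, we compare the numbers $(1+\lambda_k)^{-1/2}$ directly by the min--max
principle. The errors then simply add up. We do not have to track eigenvectors,
gaps or energy thresholds from one domain to the next.

Third, the sharp Fundamental Gap Theorem of Andrews and
Clutterbuck~\cite{AC11} is more than the algorithm needs. On a ball of radius
$R$, adding $\omega^2|x|^2$ to a convex potential guarantees a gap of $2\omega$,
by classical facts on log-concavity~\cite{BL76}. It moves the eigenvalues by
at most $\omega^2R^2$. So the original gap was at least $1/R^2$.

We make one change to the algorithm. The proof in~\cite{Lee25} treats every
potential on the adiabatic path as convex, but the initial potential defined
there is a well with a flat rim, which is not convex. With that potential the
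algorithm can fail, already for $n=1$ (Section~\ref{sec:discussion}). We let
the walls of the well continue to rise. The discretization, the final
Hamiltonian, the linear schedule and the three steps of the algorithm are
unchanged.

The closest work before~\cite{Lee25} is by Papageorgiou and
Petras~\cite{PP14}. They follow a path of convex potentials with bounded
derivatives on a cube, using~\cite{AC11} and known finite-difference estimates.
Herman et al.~\cite{Her25} analyze a real-space adiabatic algorithm for
Lipschitz potentials, with the aim of minimizing a classical function. Braida,
Bermot and Apers~\cite{BBA26} use log-concave ground states to bound adiabatic
gaps of one-dimensional discrete operators. We know of no other proof of Lee's
theorem.

Our tools have precedents as well. Moving trial functions between two
eigenvalue problems is a classical method~\cite{Wei58}, and
Lemma~\ref{lem:compare} is a variant of an abstract form of it
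in~\cite{EP05}. Inequalities like~\eqref{eq:round} occur in sampling
theory~\cite{Gro92}. Non-sharp gap bounds from log-concavity go back
to~\cite{SWYY85}, and Milman~\cite{Mil12} bounds a Neumann gap by comparison
with a Gaussian.

\section{Problem formulation and results}

We write $\lambda_0(A)\le\lambda_1(A)\le\cdots$ for the eigenvalues of $A$,
with multiplicity, and $\gap(A):=\lambda_1(A)-\lambda_0(A)$. The Euclidean norm
is $|x|$, and $B_t:=\{x\in\rn:|x|\le t\}$.

\begin{problem}[Schr\"odinger]\label{prob}
Given $\epsilon\in(0,1)$ and a continuous $V:\rn\to\mathbb R_{\ge0}$, output a
number within $\epsilon$ of $\lambda_0(h)$, where $h=-\Delta+V$.
\end{problem}

\begin{theorem}[main]\label{thm:main}
Algorithm~\ref{alg} solves Problem~\ref{prob} with probability at least $2/3$,
in time polynomial in $n,1/\epsilon,L,c$, under the following conditions.
\begin{enumerate}
\item \emph{Convexity:} $V$ is convex on $B_{r+1}$, and $V(x)\to\infty$ as
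$|x|\to\infty$.
\item \emph{Bowl shape:} $V\le a$ on $B_1$, $V\ge b$ outside $B_r$, and
$V\le c$ on $B_{r+1}$, where $1\le r\le L/2-1$ and
\begin{equation}\label{eq:b}
  c\ge b\ge 10^7E^3r^4/\epsilon^2,\qquad E:=10\big(n(n+3)\pi^2+a\big).
\end{equation}
\item \emph{Access:} a circuit evaluates $V$ on $[-L/2,L/2]^n$ in polynomial
time and with negligible error, both in terms of $n,1/\epsilon,L,c$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof}.
\end{proof}

The conclusion is that of~\cite[Theorem~1]{Lee25}, and the conditions are
weaker. The chain of inclusions assumed there gives our three bounds on $V$
and $r+1\le L/2$. The height assumed there is
$b=\Theta(E^{16}r^{24}/\epsilon^6)$ with a suitable constant. Since $E>394$,
this implies~\eqref{eq:b} for every constant above $10^{-26}$. The condition
on the derivatives of $V$ is dropped.

\section{Algorithm}

\subsection{Discretization of Schr\"odinger operators}

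Let $N$ be a power of two, $\delta:=L/N$, and
$\mathcal N:=\{-N/2,\dots,N/2-1\}$. We use $n$ registers of $\log_2N$ qubits,
with basis $|y\rangle$, $y\in\nn$. The state $|y\rangle$ represents the point
$\delta y$ of the torus $\tn=\rn/L\mathbb Z^n$, which we identify with
$[-L/2,L/2)^n$. The kinetic energy and a potential $W$ are discretized as
\[
  K_Q:=\sum_{k\in\nn}\frac{4\pi^2|k|^2}{L^2}\,|p_k\rangle\langle p_k|,
  \qquad
  W_Q:=\sum_{y\in\nn}W(\delta y)\,|y\rangle\langle y|,
\]
where $|p_k\rangle:=N^{-n/2}\sum_y e^{2\pi i k\cdot y/N}|y\rangle$.

\subsection{Algorithm for Schr\"odinger convex optimization}

Let $\Sat$ be an efficiently computable $1$-Lipschitz function with
$\Sat(v)=v$ for $v\le c$ and $\Sat(v)\in[c,c+1]$ for $v\ge c$. Lee's smooth
saturating function qualifies, and so does $\min(v,c)$. Put
\begin{equation}\label{eq:potentials}
  \Vi(x):=b\sum_{i=1}^n\max\big(0,\,4\sqrt n\,|x_i|-1\big),
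  \qquad \Vf:=\Sat\circ V.
\end{equation}
The ramp $\Vi$ is our one departure from~\cite{Lee25}. For $s\in[0,1]$ let
\[
  W_s:=(1-s)\Vi+s\Vf,\qquad H_Q(s):=K_Q+(W_s)_Q .
\]
Then $H_Q(0)$ is a sum of $n$ copies of an $N\times N$ matrix $H_N$, one on
each register. Set
\[
  R:=r+\tfrac12,\qquad \gamma:=\frac1{2R^2},\qquad M:=c+1+2n^{3/2}bL,
\]
and take any polynomially bounded $N$ and $T$ with
\begin{equation}\label{eq:NT}
  N\ge LM\sqrt{nb},\qquad T\ge 90M^2/\gamma^3 .
\end{equation}
This is possible because $b\le c$ and $R\le L$.

\begin{algorithm}[Lee's algorithm with a convex initial potential]\label{alg}
\leavevmode
\begin{enumerate}
\item For each register, take $\lceil N\ln(100n)\rceil$ maximally mixed states.
Run phase estimation for $H_N$ on each, with precision $\gamma/3$, and keep a
state with the lowest estimate.
\item Simulate the evolution under $H_Q(t/T)$ for $0\le t\le T$.
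\item Run phase estimation for $H_Q(1)$ with precision $\epsilon/2$, and output
the estimate.
\end{enumerate}
\end{algorithm}

\section*{Part II: Proving Theorem~\ref{thm:main}}
\addcontentsline{toc}{section}{Part II: Proving Theorem~\ref{thm:main}}

\section{Preliminaries}

Let $B$ be the open ball of radius $R$ about the origin. We regard it as a
subset of both $\rn$ and $\tn$, and write $\Delta^D_B$ for its Dirichlet
Laplacian. We write $\|f\|$ for the $L^2$ norm.

All our operators $A$ are nonnegative and have purely discrete spectrum; see
\cite[Chapter~XIII]{RS78} for this and for the facts below. The \emph{energy
norm} on the form domain of $A$ is $\|f\|_A:=\|(1+A)^{1/2}f\|$. For
$A=-\Delta+U$, with $U\ge0$ measurable and locally bounded,
\[
  \|f\|_A^2=\int|\nabla f|^2+(1+U)|f|^2 .
\]
The form domain consists of those $f$ in $H^1(\rn)$, $H^1(\tn)$ or $H^1_0(B)$,
respectively, for which this is finite. The min--max principle reads
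\begin{equation}\label{eq:minmax}
  \nu_k(A):=\big(1+\lambda_k(A)\big)^{-1/2}
  =\max_{\dim F=k+1}\ \min_{0\ne f\in F}\frac{\|f\|}{\|f\|_A},
\end{equation}
where $F$ ranges over subspaces of the form domain. In particular, eigenvalues
can only increase if we raise the potential or restrict to a smaller domain
with Dirichlet conditions. Changing the potential by at most $\eta$ changes
them by at most $\eta$.

\section{Proof outline and techniques}

We prove a gap on $B$ and carry it through the torus to the grid. The same
comparisons relate the final grid Hamiltonian to $h$.

\subsection{The Adiabatic Theorem and the spectral gap}

Apart from textbook material, we quote two results.

\begin{theorem}[Adiabatic Theorem {\cite[Theorem~3]{JRS07}}]\label{thm:adiabatic}
Let $H(s)$, $s\in[0,1]$, be an affine path of Hermitian matrices with
$\gap(H(s))\ge\gamma>0$ and $\|H(1)-H(0)\|\le M$. Evolve the ground state of
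$H(0)$ under $H(t/T)$ for time $T$. The component of the result orthogonal to
the ground state of $H(1)$ has norm at most $(2M/\gamma^2+7M^2/\gamma^3)/T$.
\end{theorem}

\begin{theorem}[Brascamp--Lieb {\cite[Theorems~6.1 and~4.1]{BL76}}]\label{thm:BL}
Let $\omega>0$.
\begin{enumerate}
\item[(a)] If $W$ is bounded and convex on $B$, then the positive ground state
of $-\Delta^D_B+W+\omega^2|x|^2$ is $e^{-\omega|x|^2/2}$ times a log-concave
function.
\item[(b)] If a probability density $\mu$ on $B$ is $e^{-\omega|x|^2}$ times a
log-concave function, then $\int|\nabla u|^2\mu\ge2\omega\Var_\mu(u)$ for every
real $u\in C^1_c(B)$.
\end{enumerate}
\end{theorem}

Part (b) is usually stated for smooth positive densities on $\rn$. To get the
form above, extend the log-concave factor by zero, convolve it with a narrow
Gaussian, and pass to the limit.

\begin{lemma}[Gap]\label{lem:gap}
If $W\ge0$ is bounded and convex on $B$, then $\gap(-\Delta^D_B+W)\ge1/R^2$.
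\end{lemma}
\begin{proof}
Add a weak harmonic potential; see Appendix~\ref{app:gap}.
\end{proof}

\subsection{Low-energy comparison}

\begin{definition}
Let $d(A,A'):=\max_{k\in\{0,1\}}|\nu_k(A)-\nu_k(A')|$. For $\theta\ge0$, a
\textbf{$\theta$-transfer} from $A$ to $A'$ is a linear map $J$ between their
form domains such that, for all $f$,
\[
  \|Jf\|\ge\|f\|-\theta\|f\|_A
  \qquad\text{and}\qquad
  \|Jf\|_{A'}\le(1+\theta)\|f\|_A .
\]
\end{definition}

Clearly $d$ satisfies the triangle inequality.

\begin{lemma}[Comparison]\label{lem:compare}
If there are $\theta$-transfers from $A$ to $A'$ and from $A'$ to $A$, then
$d(A,A')\le2\theta$.
\end{lemma}
\begin{proof}
Apply the transfers to optimal subspaces in~\eqref{eq:minmax}; see
Appendix~\ref{app:compare}.
\end{proof}

\subsection{Truncation in position}

\begin{lemma}[Ball]\label{lem:ball}
Let $A=-\Delta+U$ on $\rn$ or on $\tn$, with $U\ge b$ outside $B_{r+1/4}$. Then
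$d(A,\,-\Delta^D_B+U)\le8/\sqrt b$.
\end{lemma}
\begin{proof}
The transfers are a cutoff and extension by zero; see
Appendix~\ref{app:compare}.
\end{proof}

\subsection{Truncation in frequency and discretization error}

For a function $f$ defined on the grid, let $f^\sharp$ be the step function on
$\tn$ that equals $f(\delta y)$ on the cell $\delta y+[-\delta/2,\delta/2)^n$.

\begin{lemma}[Grid]\label{lem:grid}
For every function $W$ on the grid with values in $[0,M]$,
\[
  d\big(K_Q+W_Q,\ -\Delta_\tn+W^\sharp\big)\le2\delta\sqrt{1+M}.
\]
\end{lemma}
\begin{proof}
The transfers are trigonometric interpolation and Fourier projection; see
Appendix~\ref{app:compare}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
Fix $s\in[0,1]$, and write $W:=W_s$ and $h_B(s):=-\Delta^D_B+W$. We have
$0\le W\le M$ on $[-L/2,L/2]^n$. On $B_{r+1}$ we have $\Vf=V$, so $W$ is convex
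there. Outside $B_r$ some coordinate has $|x_i|>1/\sqrt n$, so $\Vi\ge b$.
Also $\Vf\ge\min(V,c)\ge b$ there. Hence $W\ge b$ outside $B_r$.

\paragraph{Step 1:} the spectrum on the ball.
Lemma~\ref{lem:gap} gives $\gap(h_B(s))\ge1/R^2$. On the centered cube of side
$1/(2\sqrt n)$ we have $\Vi=0$, and so $W\le a$. The second Dirichlet
eigenvalue of this cube is $4\pi^2n(n+3)$. Therefore
\begin{equation}\label{eq:E}
  1+\lambda_1(h_B(s))\le1+4\pi^2n(n+3)+a\le E .
\end{equation}

\paragraph{Step 2:} comparison with the ball.
By~\eqref{eq:NT} we have $\delta\le1/(M\sqrt{nb})$. So each point lies within
$\sqrt n\,\delta/2\le1/(2M\sqrt b)\le1/4$ of the center of its cell, and
$W^\sharp\ge b$ outside $B_{r+1/4}$.

A convex function from $B_{r+1}$ to $[0,M]$ is $4M$-Lipschitz on $B_{r+3/4}$:
prolong a segment by $1/4$ and compare slopes. Hence
$|W^\sharp-W|\le2/\sqrt b$ on $B$. We obtain
\begin{align*}
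  d\big(H_Q(s),\,-\Delta_\tn+W^\sharp\big)&\le1/\sqrt b
    &&\text{by Lemma~\ref{lem:grid}, as $2\sqrt{1+M}\le M$,}\\
  d\big(-\Delta_\tn+W^\sharp,\,-\Delta^D_B+W^\sharp\big)&\le8/\sqrt b
    &&\text{by Lemma~\ref{lem:ball},}\\
  d\big(-\Delta^D_B+W^\sharp,\,h_B(s)\big)&\le1/\sqrt b
    &&\text{as $(1+\lambda)^{-1/2}$ is $\tfrac12$-Lipschitz.}
\end{align*}
Thus $d(H_Q(s),h_B(s))\le10/\sqrt b$. Since $W_1=V$ on $B$,
Lemma~\ref{lem:ball} also gives $d(h,h_B(1))\le8/\sqrt b$.

\paragraph{Step 3:} the gap and the final energy.
Let $k\in\{0,1\}$. By~\eqref{eq:E}, Step~2 and $b\ge400E$, the values of
$\nu_k$ at $h_B(s)$, $H_Q(s)$ and $h$ are all at least $1/(2\sqrt E)$. In this
range $\lambda=\nu^{-2}-1$ is $16E^{3/2}$-Lipschitz in $\nu$. So both
$|\lambda_k(H_Q(s))-\lambda_k(h_B(s))|$ and $|\lambda_k(h)-\lambda_k(h_B(1))|$
are at most
\[
  \frac{160E^{3/2}}{\sqrt b}\le\frac{\epsilon}{9r^2}\le\frac{\epsilon}{4R^2},
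\]
by~\eqref{eq:b}. Together with Step~1, this gives
\begin{equation}\label{eq:result}
  \gap(H_Q(s))\ge\gamma
  \qquad\text{and}\qquad
  |\lambda_k(H_Q(1))-\lambda_k(h)|\le\epsilon/2 .
\end{equation}

\paragraph{Step 4:} correctness and running time.
Assume first that all evolutions are exact. Phase estimation leaves an
eigenvector unchanged, and its cost is polynomial in the norm of the
Hamiltonian, the inverse precision and the inverse failure
probability~\cite[Section~5.2]{NC00}. We make the total failure probability of
all calls at most $0.01$.

A maximally mixed state is a uniformly random vector from an eigenbasis of
$H_N$. So, except with probability $n(1-1/N)^{N\ln(100n)}\le0.01$, every
register has a ground state among its candidates. Since
$\gap(H_N)=\gap(H_Q(0))\ge\gamma$, the algorithm then selects the ground state
of $H_Q(0)$. By~\eqref{eq:NT}, \eqref{eq:result} and
Theorem~\ref{thm:adiabatic}, the evolved state has weight at least $0.99$ on
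the ground state of $H_Q(1)$. By~\eqref{eq:result} again, the output is within
$\epsilon$ of $\lambda_0(h)$ with probability at least $0.97$.

It remains to implement the evolutions. The kinetic term is diagonal in the
Fourier basis and the potential is diagonal in the computational basis, both
with efficiently computable entries. Their norms are at most
$\Lambda:=n\pi^2/\delta^2+M$. For $t\ge1$, the first-order product formula with
$m$ steps therefore simulates time $t$ of any of our evolutions with error
$O(\Lambda^2t^2/m)$~\cite[Section~4.7]{NC00}. This includes the error $TM/m$
from freezing $s$ during each step. An error $\eta$ in $V$ adds at most
$t\eta$. Both $\Lambda$ and the total evolution time are polynomial, and $\eta$
is negligible. So polynomially many gates bring the total error below $0.01$,
and the success probability stays above $2/3$.
\end{proof}

\section{Discussion: the initial potential}\label{sec:discussion}

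The initial potential printed in~\cite{Lee25} is $b\sum_iw(x_i)$. Here $w$ is
smooth with values in $[0,1]$, vanishes for $|x_i|\le1/(4\sqrt n)$, and equals
$1$ for $|x_i|\ge1/(2\sqrt n)$. If the minimum of $V$ is away from the origin,
the path can pass through a double well, and the particle stays in the wrong
well. The next statement makes this precise. It is not used in the proof of
Theorem~\ref{thm:main}; it shows why a correction is needed.

\begin{proposition}\label{prop:counter}
For all large $\kappa$ there is a potential $V$ that satisfies the hypotheses
of~\cite[Theorem~1]{Lee25} with $n=1$, $\epsilon=1/2$, $L=10$ and
$b,c=\Theta(\kappa^{32})$, and for which $\lambda_0(h)=\kappa+o(1)$ and the
following holds. Use the initial potential $bw$, any $N\ge b^2$ and any
$T\le e^{\sqrt\kappa}$. Then exact evolution takes the initial ground state to
a state whose measured energy is at least $3\kappa-1$ with probability
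$1-o(1)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:counter}.
\end{proof}

This range includes the grid size prescribed in~\cite{Lee25} and every
polynomial evolution time.

\section{Future directions}

\paragraph{Running time.}
We have not optimized the exponents. It would be useful to know whether the
polynomial dependence on the height $c$ can be made logarithmic.

\paragraph{Other potentials.}
Lemmas~\ref{lem:compare}--\ref{lem:grid} do not use convexity. They may be
useful for nonconvex paths whose gap is known in the continuum, such as those
in~\cite{Her25}.

\appendix

\section{Omitted proofs: the spectral gap}\label{app:gap}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $\omega:=1/R^2$ and $A:=-\Delta^D_B+W+\omega^2|x|^2$. Its normalized ground
state $\psi$ is positive and $C^1$ in $B$. By Theorem~\ref{thm:BL}(a), part (b)
applies to $\mu=\psi^2$. Take a real $f\in C^\infty_c(B)$ and put $u:=f/\psi$.
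Testing the eigenvalue equation of $\psi$ against $u^2\psi$ gives the first
equality in
\[
  \big\langle f\,\big|\,(A-\lambda_0(A))f\big\rangle
  =\int|\nabla u|^2\psi^2
  \ \ge\ 2\omega\Var_\mu(u)
  =2\omega\big(\|f\|^2-\langle\psi|f\rangle^2\big).
\]
Such $f$ are dense among the real functions in $H^1_0(B)$, so
$\gap(A)\ge2\omega$. Removing the term $\omega^2|x|^2$ does not raise
$\lambda_0$, and it lowers $\lambda_1$ by at most $\omega^2R^2=\omega$. A gap
of at least $\omega$ remains.
\end{proof}

\section{Omitted proofs: comparison and truncation}\label{app:compare}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Let $\nu:=\nu_k(A)\le1$. By symmetry it suffices to show
$\nu_k(A')\ge\nu-2\theta$, and we may assume $\nu>\theta$. Let $F$ attain the
maximum in~\eqref{eq:minmax} for $A$, and let $J$ be the transfer to $A'$. For
$f\in F$,
\[
  \|Jf\|\ \ge\ (\nu-\theta)\|f\|_A
  \ \ge\ \frac{\nu-\theta}{1+\theta}\,\|Jf\|_{A'}
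  \ \ge\ (\nu-2\theta)\|Jf\|_{A'} .
\]
The first inequality shows that $\dim JF=k+1$. Now use $JF$
in~\eqref{eq:minmax} for $A'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
Let $A':=-\Delta^D_B+U$. Extension by zero preserves both norms, so it is a
$0$-transfer from $A'$ to $A$.

For the other direction, let $\chi$ be a $4$-Lipschitz function with values in
$[0,1]$ that equals $1$ on $B_{r+1/4}$ and $0$ outside $B$. Let $S$ be the
complement of $B_{r+1/4}$. Then $\chi f\in H^1_0(B)$ and
$\nabla(\chi f)=\chi\nabla f+f\nabla\chi$, so the triangle inequality gives
\[
  \|\chi f\|\ge\|f\|-\|1_Sf\|,
  \qquad
  \|\chi f\|_{A'}\le\|f\|_A+4\|1_Sf\| .
\]
Since $U\ge b$ on $S$, we have $\|1_Sf\|\le\|f\|_A/\sqrt b$. So
$f\mapsto\chi f$ is a $(4/\sqrt b)$-transfer, and Lemma~\ref{lem:compare}
applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
Write $H:=K_Q+W_Q$, $A:=-\Delta_\tn+W^\sharp$, $\rho:=\sqrt{1+W^\sharp}$ and
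$\theta:=\delta\sqrt{1+M}$. Let $\mathcal P$ be the span of the functions
$L^{-n/2}e^{2\pi ik\cdot x/L}$, $k\in\nn$. The sampling map
$g\mapsto\delta^{n/2}\sum_yg(\delta y)|y\rangle$ sends this basis to the basis
$|p_k\rangle$. It is therefore unitary, and we use it to identify $\mathcal P$
with the space of the qubits. For $g\in\mathcal P$ and $f\in H^1(\tn)$ we then
have
\[
  \|g^\sharp\|=\|g\|,\qquad
  \|g\|_H^2=\|\nabla g\|^2+\|\rho g^\sharp\|^2,\qquad
  \|f\|_A^2=\|\nabla f\|^2+\|\rho f\|^2 .
\]

Let $z$ be uniform in $[-\delta/2,\delta/2)^n$, and put $g_z:=g(\cdot+z)-g$.
The point is that $g_z$ again lies in $\mathcal P$. Integrating cell by cell,
and then using $|e^{it}-1|\le|t|$ on each Fourier mode, we get
\[
  \|g-g^\sharp\|^2
  =\mathbb E\,\|(g_z)^\sharp\|^2
  =\mathbb E\,\|g_z\|^2
  \le\mathbb E\,\|z\cdot\nabla g\|^2
  =\frac{\delta^2}{12}\|\nabla g\|^2 .
\]
This is~\eqref{eq:round}. It gives
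$\|g\|_A\le\|g\|_H+\|\rho(g-g^\sharp)\|\le(1+\theta)\|g\|_H$. So the inclusion
$\mathcal P\subset H^1(\tn)$ is a $\theta$-transfer from $H$ to $A$.

Conversely, let $g$ be the orthogonal projection of $f\in H^1(\tn)$ onto
$\mathcal P$. Then $\|\nabla g\|\le\|\nabla f\|$. Every discarded mode has
$2\pi|k|/L\ge\pi/\delta$, so
$\|f-g\|\le(\delta/\pi)\|\nabla f\|\le\theta\|f\|_A$. Since
$1/\pi+1/\sqrt{12}<1$, adding~\eqref{eq:round} gives
$\|f-g^\sharp\|\le\delta\|\nabla f\|$. Hence
\[
  \|g\|_H\le\|f\|_A+\|\rho(f-g^\sharp)\|\le(1+\theta)\|f\|_A .
\]
So the projection is a $\theta$-transfer from $A$ to $H$, and
Lemma~\ref{lem:compare} applies.
\end{proof}

\section{Omitted proofs: the initial potential}\label{app:counter}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
All asymptotics are as $\kappa\to\infty$, uniformly in $N$ and $T$.

\paragraph{The potential.}
Let $\beta$ be the smooth even convex function that vanishes on $[-2,2]$,
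equals $4|x|-10$ for $|x|\ge3$, and has $\beta''$ proportional to
$e^{-1/((x-2)(3-x))}$ on $(2,3)$. Take $r=3$ and $a=4\kappa^2$. Let
$b=\Theta(E^{16})=\Theta(\kappa^{32})$ be as prescribed in~\cite{Lee25}, let
$c=7b$, and put
\[
  V(x):=\kappa^2(x-1)^2+b\,\beta(x).
\]
Then $V$ is convex and efficiently computable. It satisfies $V\le a$ on
$[-1,1]$, $V>b$ for $|x|\ge3$, $V\le c$ on $[-4,4]$, and $V>c+1$ for
$|x|\ge5$. These are Lee's inclusions.

The remaining hypothesis asks for a polynomial $p$ with $|V^{(l)}|\le p(m)^l$
on $[-5,5]$ for $1\le l\le m$. The standard bound $|\beta^{(l)}|\le(Cl^2)^l$
for this bump function gives $p(m)=O(bm^2)$. (In any admissible family $p$ must
grow with $b$, because $V$ climbs from $a$ to $b$ within distance $r$.)

Comparison with the harmonic oscillator gives $\lambda_0(h)\ge\kappa$ and
$\lambda_1(h)\ge3\kappa$. The trial function
$G_1:=(\kappa/\pi)^{1/4}e^{-\kappa(x-1)^2/2}$ gives
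$\lambda_0(h)\le\kappa+o(1)$.

Let $H(s):=K_Q+((1-s)bw+s\Vf)_Q$, and let $\Psi_s$ solve
$i\partial_s\Psi_s=TH(s)\Psi_s$, starting from a ground state of $H(0)$. We
follow $\Psi_s$ forward, and the final ground state backward, to $s=1/2$.

\paragraph{Forward.}
Let $e(s):=\langle H(s)\rangle$, with expectations taken in $\Psi_s$. Since
$w^\sharp=0$ on $[-1/8,1/8]$, Lemma~\ref{lem:grid} gives $e(0)=O(1)$. We have
$\Vf\le a+8bw$ pointwise, and $b\langle w\rangle\le2e(s)$ for $s\le1/2$. Hence
\[
  e'(s)=\langle\Vf-bw\rangle\le a+14\,e(s)\qquad(0\le s\le1/2).
\]
By Gronwall's inequality $e(1/2)=O(\kappa^2)=o(b)$. So $\Psi_{1/2}$ has weight
$o(1)$ on $|x|\ge1/2$.

\paragraph{Backward.}
For $s\in[1/2,1]$ let $U_s:=(1-s)b+s\kappa^2(x-1)^2$. Let $G_s$ solve
$i\partial_sG_s=T(-G_s''+U_sG_s)$ on $\mathbb R$, with final value $G_1$.
Quadratic Hamiltonians preserve Gaussians, so $G_s$ is a normalized multiple of
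$e^{-z_s(x-1)^2/2}$ with $\operatorname{Re}z_s>0$. The quantity
\[
  \|G_s'\|^2+s\kappa^2\|(x-1)G_s\|^2
  =\frac{|z_s|^2+s\kappa^2}{2\operatorname{Re}z_s}
\]
has $s$-derivative $\kappa^2\|(x-1)G_s\|^2\ge0$ and equals $\kappa$ at $s=1$.
It is therefore at most $\kappa$. This gives
$\kappa/4\le\operatorname{Re}z_s\le2\kappa$ and
$\operatorname{Re}(1/z_s)\ge1/(2\kappa)$. Thus $G_s$ and its Fourier transform
satisfy
\begin{equation}\label{eq:tails}
  |G_s(x)|\le\kappa^{1/4}e^{-\kappa(x-1)^2/8},
  \qquad
  |\widehat G_s(\xi)|=O\big(e^{-\xi^2/(4\kappa)}\big).
\end{equation}

Now periodize and sample. With $\xi_k:=2\pi k/L$, Poisson summation gives
\[
  \mathcal SG:=\sqrt\delta\sum_{y\in\mathcal N}\sum_{j\in\mathbb Z}
  G(\delta y+jL)\,|y\rangle
  =L^{-1/2}\sum_{k\in\mathbb Z}\widehat G(\xi_k)\,|p_k\rangle .
\]
Put $\Phi_s:=\mathcal SG_s$. By~\eqref{eq:tails}, $\Phi_s$ has norm $1+o(1)$
and weight $o(1)$ on $|x|<1/2$. In $K_Q\Phi_s+\mathcal SG_s''$, the terms with
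$k\in\mathcal N$ cancel. The potential of $H(s)$ equals $U_s$ on $[1/2,2]$. So
in the following difference only frequencies $|k|\ge N/2$ and positions outside
$[1/2,2]$ contribute, and~\eqref{eq:tails} yields
\begin{equation}\label{eq:residual}
  \big\|H(s)\Phi_s-\mathcal S(-G_s''+U_sG_s)\big\|\le e^{-\Omega(\kappa)} .
\end{equation}
Consequently
$|\partial_s\langle\Phi_s|\Psi_s\rangle|\le Te^{-\Omega(\kappa)}=o(1)$ on
$[1/2,1]$.

\paragraph{Conclusion.}
At $s=1/2$ the two states are concentrated on disjoint sets, so
$\langle\Phi_1|\Psi_1\rangle=o(1)$. The matrix $H(1)$ is our $H_Q(1)$, and
$N\ge b^2$ satisfies the lower bound in~\eqref{eq:NT}. Hence~\eqref{eq:result}
gives $\lambda_1(H(1))\ge3\kappa-1$. At $s=1$, \eqref{eq:residual} says that
$\|(H(1)-\kappa)\Phi_1\|=o(1)$, so $\Phi_1$ is within $o(1)$ of a ground state
of $H(1)$. Therefore $\Psi_1$ has weight $1-o(1)$ on eigenvalues that are at
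least $3\kappa-1$.
\end{proof}

\end{document}
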